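\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proj}{\mathcal{P}_{\mathcal{X}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf Intrinsic Decentralized Stochastic Riemannian Optimization\\
at the Centralized Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
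In the known $T^{-1/2}$-type guarantees for intrinsic decentralized minimization
of Lipschitz geodesically convex functions, the leading term grows as the spectral
gap $\gamma$ of the network shrinks. We remove this dependence. On manifolds with
bounded sectional curvature of either sign, a method that uses one geodesic
extrapolation, one stochastic subgradient and one exchange of points per iteration
reaches the optimality gap $\mathcal{O}(1/\sqrt{T}+1/(\sqrt{\gamma}\,T))$ at its last
iterate. Both terms match a Euclidean lower bound. The consensus error is
$\mathcal{O}(1/(\gamma T^2))$, where earlier bounds decay as $1/T$. The objectives may
be nonsmooth, the noise only needs a finite variance, the step sizes do not depend
on the horizon, and feasibility is enforced rather than assumed. A variant that
pools samples among nearby agents replaces $\gamma^{-1/2}$ by the diameter of the
graph and has linear speedup when the noise dominates.
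\end{abstract}

\section{Introduction}

Let $\X$ be a compact geodesically convex subset of a Riemannian manifold $\M$.
A network of $n$ agents seeks a solution $x_*$ of
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Each $f_i$ is Lipschitz and geodesically convex. Only agent $i$ can sample its
subgradients, and messages travel only between neighbors. We ask how much accuracy
the network costs after $T$ rounds, compared with the Riemannian stochastic
subgradient method run on a single machine \cite{zhangsra}. Connectivity is
measured by the spectral gap $\gamma$ of the mixing matrix, which is of order
$n^{-2}$ on a cycle.

One family of decentralized methods averages in a Euclidean space containing $\M$
\cite{chen21,deng}, and the hybrid method of \cite{hybrid} tracks gradients in such
a space. Intrinsic methods need no embedding. They go back to the consensus
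algorithm of Tron, Afsari and Vidal \cite{tron}, and include constant-step diffusion
\cite{wang} and the online algorithms of \cite{chensun,sahinoglu,cai}.

The closest work is by Nguyen and Uribe. In \cite{NU1} they analyzed diffusion with
diminishing steps. They obtained the consensus error $\mathcal{O}(\gamma^{-5}/T)$ and
the ergodic optimality gap $\mathcal{O}(\gamma^{-5/2}\log T/\sqrt T)$, provided that no
iterate leaves $\X$. In \cite{NU2} they used exact weighted Fr\'echet means, removed
the logarithm and allowed nonsmooth objectives. There the consensus error still
decays as $1/T$, and the gradient step is still assumed to stay in $\X$. In flat space
the network dependence of \cite{NU2} is that of decentralized gradient descent,
whose rate with tuned steps is $(\gamma T)^{-1/2}$. On Hadamard manifolds, Hu, Qiu
and Xu \cite{hu} obtained the curvature-free average regret
$\mathcal{O}(\gamma^{-1/4}\sqrt{\log n/T})$ by letting agents transmit entire loss
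functions. Worst-case regret bounds cannot avoid the factor $\gamma^{-1/4}$
\cite{wan}. For a fixed objective in Euclidean space, however, the network is known
to affect only a term of order $1/T$ \cite{lanleezhou,scaman,li}.

We prove that the same holds on manifolds, with the optimal power of $\gamma$. Our
method has optimality gap
\[
\mathcal{O}\Bigl(\frac1{\sqrt T}+\frac1{\sqrt\gamma\,T}\Bigr).
\]
On a cycle it reaches accuracy $\epsilon$ in $\mathcal{O}(\epsilon^{-2}+n\epsilon^{-1})$
rounds, whereas the rate $(\gamma T)^{-1/2}$ requires order $n^2\epsilon^{-2}$.

The method applies Nesterov extrapolation to a quadratic consensus penalty. In
Euclidean space this idea appears in \cite{jakovetic,li}, and gradient steps of order
$t^{-3/2}$ for nonsmooth or noisy terms in accelerated schemes appear in
\cite{lan,tao}. We take curvature-dependent friction from \cite{alimisis,kim}, and the
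use of second differences of the squared distance to a minimizer from
\cite{alvarez}. Accelerated Riemannian methods for smooth convex functions
\cite{kim,martinez} do not apply to the penalized problem. It is nonsmooth and
stochastic, and under positive curvature the penalty is not geodesically convex. Our
main observation is that the errors caused by this nonconvexity and by projection
are both bounded by a squared momentum times an energy. Clipping each agent's
momentum at a length of order $1/t$ makes them smaller than the dissipation, and the
clipping is paid for by the kinetic energy that it removes.

Section~\ref{sec:alg} gives the algorithm and the three theorems.
Section~\ref{sec:analysis} proves them, and Section~\ref{sec:discussion} describes what
remains open.

\section{Algorithm and Results}\label{sec:alg}

Let $W=[w_{ij}]$ be the mixing matrix and $\Proj$ the nearest-point projection onto
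$\X$. For a tangent vector $v$, let $\clip_a(v)=v\min\{1,a/|v|\}$, with $\clip_a(0)=0$.
All agents start from a common point, $x_i^0=x_i^1=x^1\in\X$. For $t\ge1$, agent $i$
computes
\begin{subequations}\label{eq:alg}
\begin{align}
v_i^t&=\clip_{\mu_tD}\bigl(-(1-\theta_t)\log_{x_i^t}(x_i^{t-1})\bigr),
\qquad y_i^t=\Proj\bigl(\exp_{x_i^t}(v_i^t)\bigr),\label{eq:extra}\\
x_i^{t+1}&=\Proj\Bigl(\exp_{y_i^t}\Bigl(s\sum_{j=1}^nw_{ij}\log_{y_i^t}(y_j^t)
-\clip_{r/2}(\eta_t\hat g_i^t)\Bigr)\Bigr),\label{eq:step}
\end{align}
\end{subequations}
where $\hat g_i^t$ is a stochastic subgradient of $f_i$ at $y_i^t$.
Step \eqref{eq:extra} prolongs the geodesic through the agent's last two iterates.
Step \eqref{eq:step} combines the consensus and gradient directions used in
\cite{NU1}. Only the point $y_i^t$ is transmitted, and no Fr\'echet mean or parallel
transport is computed. The parameters are specified after the assumptions.

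\begin{defn}[Subgradient]
A vector $g\in T_x\M$ is a subgradient of $f_i$ at $x\in\X$ if
$f_i(u)\ge f_i(x)+\ip{g}{\log_xu}$ for all $u\in\X$.
\end{defn}

\begin{defn}[Consensus error and optimality gap]
For $\bx=(x_1,\dots,x_n)\in\X^n$, the Fr\'echet mean $\bar x$ minimizes
$\frac1n\sum_id^2(\cdot,x_i)$ over $\X$, and $\Var(\bx)$ is the minimum value. We set
\[
\Gap(\bx)=\max\Bigl\{f(\bar x),\ \frac1n\sum_{i=1}^nf(x_i)\Bigr\}-f(x_*).
\]
\end{defn}

\begin{assumption}[Network]\label{as:net}
The matrix $W$ is symmetric, nonnegative and stochastic, and $w_{ij}=0$ for distinct
agents that are not neighbors. Its second largest singular value satisfies
$\gamma:=1-\sigma_2(W)>0$.
\end{assumption}

\begin{assumption}[Manifold]\label{as:man}
The manifold $\M$ is complete, and the compact set $\X$ contains a minimizing
geodesic between any two of its points. There are $r,D>0$ and
$K_{\min}\le0\le K_{\max}$ such that, with $\kappa=\max\{-K_{\min},K_{\max}\}$ and
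$\X_r=\{z:d(z,\X)\le r\}$:
\begin{itemize}
\item $\operatorname{diam}\X+r\le D<\inf_{x\in\X}\operatorname{inj}(x)$,
$\ D\sqrt{K_{\max}}<\pi/2$, and $\kappa r^2\le1/24$;
\item the sectional curvatures lie in $[K_{\min},K_{\max}]$ along every minimizing
geodesic from $\X$ to $\X_r$.
\end{itemize}
We write $C_1=D\sqrt{-K_{\min}}\coth(D\sqrt{-K_{\min}})\ge1$ and
$C_2=D\sqrt{K_{\max}}\cot(D\sqrt{K_{\max}})\in(0,1]$. Each equals $1$ when the
corresponding curvature bound is zero.
\end{assumption}

\begin{rem}
The margin $r$ does not restrict the class of compact domains. The assumption in
\cite{NU1,NU2} is the case $r=0$. By compactness and continuity it implies
Assumption~\ref{as:man} for some $r>0$, after an arbitrarily small enlargement of $D$
and of $[K_{\min},K_{\max}]$.
\end{rem}

\begin{assumption}[Bounded subgradients]\label{as:grad}
At every $x\in\X$, the function $f_i$ has a subgradient $g_i(x)$ with
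$|g_i(x)|\le\delta_i$. Moreover, $\frac1n\sum_i\delta_i^2\le\delta^2$ for some $\delta>0$.
\end{assumption}

\begin{assumption}[Unbiased estimators]\label{as:noise}
Let $\E_t$ denote expectation given everything that precedes the oracle calls of
iteration $t$. Then $\E_t\hat g_i^t=g_i(y_i^t)$ and
$\E_t|\hat g_i^t-g_i(y_i^t)|^2\le\sigma^2$. We put $V=\sqrt{\delta^2+\sigma^2}$.
\end{assumption}

Assumption~\ref{as:grad} makes $f_i$ geodesically convex and $\delta_i$-Lipschitz.
In contrast with \cite{NU1,NU2}, no almost sure bound on $\hat g_i^t$ is imposed.
Define
\begin{equation}\label{eq:const}
s=\min\Bigl\{\frac{C_2}{8C_1},\frac r{2D}\Bigr\},\quad
t_0=\frac{16}{C_2}\max\Bigl\{4C_1,\frac Dr,\frac{16\kappa D^2}{C_2}\Bigr\},\quad
\Gamma=\frac{3200\sqrt{C_1}}{C_2^2\sqrt s}+5t_0 .
\end{equation}
These constants depend on the geometry alone. For $t\ge0$, let
\begin{equation}\label{eq:param}
N_t=t+t_0,\qquad \mu_t=\frac{16}{C_2N_t},\qquad \theta_t=4C_1\mu_t,\qquad
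R_t=\sqrt{\mu_t\theta_t}\,D=\frac{32\sqrt{C_1}\,D}{C_2N_t}.
\end{equation}
The gradient step size is
\begin{equation}\label{eq:eta}
\eta_t=\frac{R_t}{2V\sqrt{N_t}+\Lambda},\qquad
\Lambda=\frac{2\delta\chi}{C_2\sqrt s},
\end{equation}
where $\chi=5/\sqrt\gamma$. The first theorem concerns agreement.

\begin{theorem}\label{thm:consensus}
Under Assumptions~\ref{as:net}--\ref{as:noise}, the iterates of \eqref{eq:alg} with
parameters \eqref{eq:const}--\eqref{eq:eta} are well defined and lie in $\X$. For
every $T\ge1$,
\[
\E\Var(\bx^{T+1})\le\frac{14\sqrt{t_0}\,R_T^2}{s\gamma}
=\mathcal{O}\Bigl(\frac{D^2}{\gamma T^2}\Bigr).
\]
\end{theorem}

The second theorem is our main result.

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:consensus}, for every $T\ge1$,
\[
\E\Gap(\bx^{T+1})\le\varepsilon_T:=
\frac{640\sqrt{C_1}}{C_2}\,D\sqrt{\frac{\delta^2+\sigma^2}{T+t_0}}
+\frac{\Gamma\delta D}{\sqrt\gamma\,(T+t_0)} .
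\]
If $T\ge t_0$, then also $\frac1T\sum_{t=T+1}^{2T}\E\Gap(\bx^t)\le C_2\,\varepsilon_T$.
\end{theorem}

\begin{rem}[Optimality]
The leading term of $C_2\varepsilon_T$ is at most
$640D\sqrt{C_1(\delta^2+\sigma^2)/T}$. Up to an absolute constant, this is the
single-machine bound of \cite{zhangsra}. In Euclidean space we may take
$r=\operatorname{diam}\X=D/2$, and $\Gamma$ is then an absolute constant. Scaman et
al.\ \cite[Theorem 3]{scaman} construct, for every normalized Laplacian eigengap
$\gamma\in(0,1]$, a network and convex functions with root-mean-square Lipschitz
constant $\delta$ on a Euclidean ball of radius $R$ and sufficiently large dimension.
On this instance, every method that stays in the span of the subgradients it has
computed or received has, at time $T$, error at least
\[
\frac{R\delta}{108}\sqrt{\frac1{(1+2T\sqrt\gamma)^2}+\frac1{1+T}} .
\]
Hence, for $\sigma=\mathcal{O}(\delta)$, the dependence of Theorem~\ref{thm:gap} on $T$
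and $\gamma$ is optimal in that class of methods.
\end{rem}

\begin{rem}[Individual agents and unknown parameters]
Since $d^2(x_i,\bar x)\le n\Var(\bx)$, the two theorems give
$\E f(x_i^{T+1})-f(x_*)\le\varepsilon_T+\mathcal{O}(\delta D\sqrt{n/\gamma}\,/T)$ for
every agent $i$. Also, a network-independent leading term requires no knowledge of
$\gamma$, $\delta$ or $\sigma$. For any $a>0$, Proposition~\ref{prop:main} below with
$\eta_t=aN_t^{-3/2}$ gives
\[
\E\Gap(\bx^{T+1})\le
\Bigl(\frac{5120\,C_1D^2}{C_2^2\,a}+15aV^2\Bigr)\frac1{\sqrt{N_T}}
+\frac{5\delta Dt_0}{N_T}+\frac{500\,a\delta^2}{C_2^2s\gamma N_T^{3/2}} .
\]
\end{rem}

The noise term can be reduced if the agents know the communication graph and may
relay messages. In a round, each agent still makes at most one oracle call and talks
only to its neighbors, but a message may now contain several points and tangent
vectors. Let $\Delta$ be the diameter of the graph, and let $b(\tau)$ be the least
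number of agents in a graph ball of radius $\tau$.

\begin{theorem}\label{thm:pool}
Let the graph be connected and let Assumptions~\ref{as:man} and \ref{as:grad} hold.
Suppose that every oracle call satisfies Assumption~\ref{as:noise} given the preceding
rounds, with conditionally independent noise across agents. For all integers
$1\le\tau\le\Delta$ and $T\ge1$, there is an intrinsic method after $T$ rounds of
which all agents hold the same point $\hat x\in\X$, and
\[
\E f(\hat x)-f(x_*)\le
\frac{3600\sqrt{C_1}}{C_2}\,D\sqrt{\frac{\tau\delta^2+\sigma^2/b(\tau)}{T}}
+\frac{18\,\Gamma\delta D\Delta}{T}.
\]
\end{theorem}

\begin{rem}
We have $b(\tau)\ge\tau$ and $b(\Delta)=n$. The choice
$\tau=\min\{\Delta,1+\lfloor\sigma/\delta\rfloor\}$ therefore replaces
$\delta^2+\sigma^2$ by at most $\delta^2+2\delta\sigma+\sigma^2/n$ on every graph. If
$\sigma^2\ge n\Delta\delta^2$, then $\tau=\Delta$ gives a leading term of order
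$\sigma D/\sqrt{nT}$. Tyurin and Richt\'arik \cite{tyurin} pool samples from nearby
agents in Euclidean problems with identical objectives. Here the $f_i$ may all
differ.
\end{rem}

\section{Convergence Analysis}\label{sec:analysis}

We begin with the geometry of one projected step and of the consensus penalty. A
single Lyapunov argument then yields all three theorems. The first lemma is the
Hessian comparison theorem \cite[Chapter 6]{petersen}, combined with
$x\cot x\ge1-x^2$ on $[0,\pi/2]$ and $x\coth x\le1+x^2$.

\begin{lemma}\label{lem:hess}
Let one of the points $u,z$ lie in $\X$ and the other in $\X_r$, and let $\ell=d(u,z)$.
Then $\frac12d^2(u,\cdot)$ is smooth near $z$, with gradient $-\log_zu$ at $z$. The
eigenvalues of its Hessian at $z$ lie in
$[C_2,C_1]\cap[1-\kappa\ell^2,1+\kappa\ell^2]$.
\end{lemma}

In particular, $d^2(z,\cdot)$ is strongly convex on $\X$ for $z\in\X_r$. So $\Proj$ is
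single-valued on $\X_r$, and Fr\'echet means are unique.

\begin{lemma}[Projected step]\label{lem:proj}
Let $y\in\X$, let $h\in T_y\M$ with $|h|\le r$, and put $q=\Proj(\exp_yh)$.
\begin{itemize}
\item[(i)] We have $d(q,y)\le|h|$, and for every $u\in\X$,
\[
\tfrac12d^2(q,u)\le\tfrac12d^2(y,u)-\ip h{\log_yu}+\tfrac{C_1}2|h|^2 .
\]
\item[(ii)] For every $x\in\X$ with $\ell:=d(x,y)\le r$,
\[
\tfrac12d^2(q,x)\le\tfrac12\ell^2+\ip h{\log_yq-\log_yx}-\tfrac14d^2(q,y)
+3\kappa\ell^2(|h|^2+\ell^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $z=\exp_yh$. Optimality of $q$ gives $\ip{\log_qz}{\log_qu}\le0$ for all $u\in\X$.
The geodesic from $q$ to $z$ lies in $\X_r$. Along it, $\frac12d^2(u,\cdot)$ is convex
and has nonnegative initial slope, so $d(q,u)\le d(z,u)$. Taking $u=y$ gives the first
claim in (i). The upper Hessian bound along the geodesic from $y$ to $z$ gives the
second.

For (ii), let $\phi=\frac12d^2(z,\cdot)$. The points $y,q,x$ are within $|h|+\ell$ of
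$z$. By convexity of $\phi$ on $\X$, so are the geodesics joining them. Put
$\alpha=\kappa(|h|+\ell)^2\le1/6$. Lemma~\ref{lem:hess} and optimality of $q$ give
\begin{align*}
\phi(x)&\le\phi(y)-\ip h{\log_yx}+\tfrac{1+\alpha}2\ell^2,\\
\phi(q)&\ge\phi(y)-\ip h{\log_yq}+\tfrac{1-\alpha}2d^2(q,y),\\
\phi(x)&\ge\phi(q)+\tfrac{1-\alpha}2d^2(q,x).
\end{align*}
Eliminate $\phi$ and add $\frac\alpha2d^2(q,x)\le\alpha d^2(q,y)+\alpha\ell^2$. The
result is
\[
\tfrac12d^2(q,x)\le\tfrac{1+3\alpha}2\ell^2+\ip h{\log_yq-\log_yx}
-\tfrac{1-3\alpha}2d^2(q,y).
\]
Now use $\alpha\le1/6$ and $\alpha\le2\kappa(|h|^2+\ell^2)$.
\end{proof}

To cover Theorem~\ref{thm:pool} as well, we allow unequal weights on the agents. Let
$p$ be a positive probability vector, and let $W$ be a nonnegative row-stochastic
matrix with $p_iw_{ij}=p_jw_{ji}$. For tuples of tangent vectors and of points, write
\[
\ip ab=\sum_ip_i\ip{a_i}{b_i},\qquad \|a\|^2=\ip aa,\qquad
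d^2(\bx,\by)=\sum_ip_id^2(x_i,y_i).
\]
Logarithms act componentwise, and a point of $\X$ is identified with a constant
tuple. The consensus penalty and its negative gradient are
\[
Q(\by)=\frac14\sum_{i,j}p_iw_{ij}d^2(y_i,y_j),\qquad
c_i(\by)=\sum_jw_{ij}\log_{y_i}y_j .
\]

\begin{lemma}[Consensus penalty]\label{lem:Q}
Let $\bx,\by\in\X^n$, $u\in\X$ and $c=c(\by)$. Then:
\begin{itemize}
\item[(i)] $\|c\|^2\le4Q(\by)$ and $Q(\bx)\le2Q(\by)+2d^2(\bx,\by)$.
\item[(ii)] $\ip c{\log_\by u}\ge2C_2Q(\by)$.
\item[(iii)] $Q(\bx)\le Q(\by)-\ip c{\log_\by\bx}+C_1d^2(\bx,\by)$.
\item[(iv)] If $d(x_i,y_i)\le\nu\le r$ for all $i$, then
\[
Q(\bx)\ge Q(\by)-\ip c{\log_\by\bx}-4\kappa\nu^2\bigl(Q(\by)+d^2(\bx,\by)\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Jensen's inequality and the triangle inequality. For (ii) we
argue as in \cite{NU1}. Lemma~\ref{lem:hess} gives
\[
\ip{\log_{y_i}y_j}{\log_{y_i}u}\ge
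\tfrac12d^2(y_i,u)-\tfrac12d^2(y_j,u)+\tfrac{C_2}2d^2(y_i,y_j).
\]
The terms involving $u$ on the right cancel when summed against the symmetric
weights $p_iw_{ij}$.

For (iii) and (iv), fix $i,j$. Let $\ell_k=d(x_k,y_k)$ and
$z_k(\tau)=\exp_{y_k}(\tau\log_{y_k}x_k)$, and put
$\psi(\tau)=\frac12d^2(z_i(\tau),z_j(\tau))$ for $\tau\in[0,1]$. This function is
smooth because all distances are below the injectivity radius. For fixed $\tau$, let
$\zeta:[0,1]\to\X$ be the geodesic from $z_i(\tau)$ to $z_j(\tau)$, and let $L$ be its
length. The endpoints move along geodesics, so the second variation formula has no
boundary terms:
\[
\psi''(\tau)=I(J):=\int_0^1\bigl(|J'|^2-\ip{\mathrm{Rm}(J,\zeta')\zeta'}J\bigr)\,d\xi .
\]
Here $J$ is the Jacobi field along $\zeta$ with end values $z_i'(\tau)$ and
$z_j'(\tau)$. The curvature term lies between $K_{\min}L^2|J|^2$ and
$K_{\max}L^2|J|^2$. We work in a parallel frame along $\zeta$.

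\emph{Upper bound.} Since $\zeta$ has no conjugate points, $J$ minimizes $I$ among
fields with the same end values. Let $\omega=L\sqrt{-K_{\min}}$ and compare $J$ with
$Y_i+Y_j$, where
\[
Y_i(\xi)=\frac{\sinh(\omega(1-\xi))}{\sinh\omega}z_i'(\tau),\qquad
Y_j(\xi)=\frac{\sinh(\omega\xi)}{\sinh\omega}z_j'(\tau),
\]
taking limits if $\omega=0$. For $k\in\{i,j\}$ we have
$\int(|Y_k'|^2+\omega^2|Y_k|^2)=\ell_k^2\,\omega\coth\omega\le C_1\ell_k^2$. Hence
$\psi''\le2C_1(\ell_i^2+\ell_j^2)$, and
\begin{equation}\label{eq:psiup}
\psi(1)\le\psi(0)+\psi'(0)+C_1(\ell_i^2+\ell_j^2).
\end{equation}

\emph{Lower bound.} Write $J=J_0+Y$, where $J_0$ is affine and $Y$ vanishes at both
ends. Under the hypothesis of (iv), $|J_0|\le\nu$. Wirtinger's inequality gives
$\int|J'|^2\ge\int|Y'|^2\ge\pi^2\int|Y|^2$. Since $K_{\max}L^2\le\pi^2/4$, we also have
\[
K_{\max}L^2\int|J|^2\le2\kappa L^2\nu^2+\frac{\pi^2}2\int|Y|^2 .
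\]
As $L^2=2\psi$, it follows that $\psi''+\lambda\psi\ge0$ with
$\lambda=4\kappa\nu^2\le1/6$. The kernel $\sin(\sqrt\lambda(1-\tau))/\sqrt\lambda$ is
nonnegative on $[0,1]$, so variation of constants gives
\[
\psi(1)\ge\psi(0)\cos\sqrt\lambda+\psi'(0)\frac{\sin\sqrt\lambda}{\sqrt\lambda}
\ge\psi(0)+\psi'(0)-\frac\lambda2\psi(0)-\frac\lambda6|\psi'(0)| .
\]
Moreover, $|\psi'(0)|\le d(y_i,y_j)(\ell_i+\ell_j)\le\psi(0)+\ell_i^2+\ell_j^2$. Thus
\begin{equation}\label{eq:psilow}
\psi(1)\ge\psi(0)+\psi'(0)-\lambda\bigl(\psi(0)+\ell_i^2+\ell_j^2\bigr).
\end{equation}

Sum \eqref{eq:psiup} and \eqref{eq:psilow} against $\frac12p_iw_{ij}$. The quantities
$\psi(1)$, $\psi(0)$, $\psi'(0)$ and $\ell_i^2+\ell_j^2$ sum to $Q(\bx)$, $Q(\by)$,
$-\ip c{\log_\by\bx}$ and $d^2(\bx,\by)$, respectively. This proves (iii) and (iv).
\end{proof}

The spectral gap enters only through the next lemma, which is a version of
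\cite[Lemma III.1]{sahinoglu}.

\begin{lemma}\label{lem:var}
Under Assumptions~\ref{as:net} and \ref{as:man}, with $p_i=1/n$, we have
$\Var(\bx)\le5Q(\bx)/\gamma$.
\end{lemma}

\begin{proof}
Let $a_i=\log_{\bar x}x_i$. Optimality of $\bar x$ gives $\ip{\sum_ia_i}{a_j}\le0$ for
each $j$. Summing over $j$ shows that $\sum_ia_i=0$. Therefore
$2\gamma\sum_i|a_i|^2\le\sum_{i,j}w_{ij}|a_i-a_j|^2$. By Rauch's comparison theorem and
$D\sqrt{K_{\max}}<\pi/2$, the differential of $\log_{\bar x}$ has norm at most $\pi/2$ on
the convex set $\X$. So $|a_i-a_j|\le\frac\pi2d(x_i,x_j)$, and
$\Var(\bx)\le\pi^2Q(\bx)/(2\gamma)$.
\end{proof}

We now analyze \eqref{eq:alg} in the following \emph{weighted setting}.
Assumption~\ref{as:man} holds and $f=\sum_ip_if_i$. The estimators are conditionally
unbiased for subgradients $g_i$ with $|g_i|\le\delta_i$, and
\[
\sum_ip_i\delta_i^2\le\delta^2\le V^2,\qquad \E_t\|\hat g^t\|^2\le V^2 .
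\]
The parameters are \eqref{eq:const}--\eqref{eq:param}, and the deterministic steps
$\eta_t>0$ are arbitrary for now. Put $\rho_t=4/N_t=C_2\mu_t/4$. The choice of
$t_0\ge64$ ensures that
\begin{equation}\label{eq:small}
\theta_t\le1,\qquad \mu_tD\le r,\qquad 4\kappa(\mu_tD)^2\le\rho_t\le\tfrac1{16}.
\end{equation}
Since also $sD\le r/2$, every vector that is exponentiated in \eqref{eq:alg} has
length at most $r$. The iteration is therefore well defined, and
Lemma~\ref{lem:proj} applies to both steps. Define
\begin{gather*}
F(\bx)=\sum_ip_if_i(x_i)-f(x_*),\qquad A(\bx)=\tfrac12d^2(\bx,x_*),\\
K_t=\tfrac12d^2(\bx^t,\bx^{t-1}),\qquad B_t=A(\bx^t)-A(\bx^{t-1}).
\end{gather*}
By Cauchy--Schwarz, $F$ is $\delta$-Lipschitz. It may be negative when the agents
disagree.

\begin{lemma}[One iteration]\label{lem:one}
In the weighted setting, for $t\ge1$,
\begin{multline*}
\E_t\bigl[K_{t+1}+sQ(\bx^{t+1})+\eta_tF(\bx^{t+1})+\mu_tB_{t+1}\bigr]\\
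\le(1-2\rho_t)\bigl(K_t+sQ(\bx^t)\bigr)+(1-\mu_t)\eta_tF(\bx^t)
+\mu_t(1-\theta_t)B_t+10\eta_t^2V^2 .
\end{multline*}
\end{lemma}

\begin{proof}
We omit the index $t$ and write $\bx^\pm=\bx^{t\pm1}$. Let
\[
m=-\log_\bx\bx^-,\quad c=c(\by),\quad \tilde g_i=\clip_{r/2}(\eta\hat g_i),\quad
h=sc-\tilde g,\quad z=\log_\by\bx^+ .
\]
Lemmas~\ref{lem:proj}(i) and \ref{lem:Q}(i) give
\begin{equation}\label{eq:basic}
d(x_i,y_i)\le|v_i|\le\mu D,\qquad \|v\|^2\le\|m\|^2=2K_t,\qquad
\E_t\|h\|^2\le8s^2Q(\by)+2\eta^2V^2 .
\end{equation}
We first bound the effect of each clipping. For the gradient,
$|\tilde g_i-\eta\hat g_i|=(\eta|\hat g_i|-r/2)_+\le\eta^2|\hat g_i|^2/(2r)$. Let
$\mathbf u\in\X^n$ be determined before the oracle calls, with $d(u_i,y_i)\le\ell$ for all
$i$. Unbiasedness and the subgradient inequality then give
\begin{equation}\label{eq:bias}
\E_t\ip{\tilde g}{\log_\by\mathbf u}\le
\eta\bigl(F(\mathbf u)-F(\by)\bigr)+\frac\ell{2r}\eta^2V^2 .
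\end{equation}
For the momentum, let $e_i=(1-\theta)|m_i|-|v_i|=|(1-\theta)m_i-v_i|$ and
$e=\sum_ip_ie_i$. If $e_i>0$, then $|v_i|=\mu D$. Expanding $(|v_i|+e_i)^2$ gives
\begin{equation}\label{eq:clip}
\tfrac12\|v\|^2+\mu De\le(1-\theta)^2K_t\le(1-\theta)K_t .
\end{equation}

\emph{Step 1: energy.} Apply Lemma~\ref{lem:proj}(ii) to each agent. By
\eqref{eq:small} and \eqref{eq:basic},
\[
K_{t+1}\le\tfrac12\|v\|^2+\ip h{z-\log_\by\bx}-\tfrac14\|z\|^2
+\tfrac34\rho\bigl(\|h\|^2+\|v\|^2\bigr).
\]
Next use Lemma~\ref{lem:Q}(iii) for $\bx^+$, Lemma~\ref{lem:Q}(iv) for $\bx$ with
$\nu=\mu D$, and $sC_1\le1/8$. These give
\[
s\ip c{z-\log_\by\bx}\le sQ(\bx)-sQ(\bx^+)+\tfrac18\|z\|^2
+\rho s\bigl(Q(\by)+\|v\|^2\bigr).
\]
Since $F$ is $\delta$-Lipschitz,
\begin{align*}
\eta F(\bx^+)-\ip{\tilde g}z-\tfrac18\|z\|^2
&\le\eta F(\by)+(\eta\delta+\|\tilde g\|)\|z\|-\tfrac18\|z\|^2\\
&\le\eta F(\by)+4\eta^2\delta^2+4\|\tilde g\|^2 .
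\end{align*}
Adding these three inequalities eliminates $z$. Take $\E_t$, and apply
\eqref{eq:bias} with $\mathbf u=\bx$ and $\ell=r$. Using \eqref{eq:basic}, $s\le1/8$ and
$\rho\le1/16$, we obtain
\begin{multline}\label{eq:energy}
\E_t\bigl[K_{t+1}+sQ(\bx^+)+\eta F(\bx^+)\bigr]\\
\le\tfrac12\|v\|^2+2\rho K_t+sQ(\bx)+\eta F(\bx)+2\rho sQ(\by)+9\eta^2V^2 .
\end{multline}

\emph{Step 2: distance to the minimizer.} Combine Lemma~\ref{lem:proj}(i),
Lemma~\ref{lem:Q}(ii), \eqref{eq:basic}, and \eqref{eq:bias} with $\mathbf u=x_*$ and
$\ell=D$. Since $4C_1s\le C_2/2$,
\[
\E_tA(\bx^+)\le A(\by)-\tfrac32C_2sQ(\by)-\eta F(\by)
+\Bigl(\frac D{2r}+C_1\Bigr)\eta^2V^2 .
\]
We pass from $\by$ to $\bx$. Lemma~\ref{lem:Q}(i) and the Lipschitz bound give
\[
-C_2sQ(\by)\le-\tfrac12C_2sQ(\bx)+\tfrac18\|v\|^2,\qquad
-\eta F(\by)\le-\eta F(\bx)+\tfrac14\|v\|^2+\eta^2\delta^2 .
\]
Lemma~\ref{lem:hess}, along the geodesics from $\bx$ to $\bx^-$, gives
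$-\ip m{\log_\bx x_*}\le B_t+C_1K_t$. Hence, by Lemma~\ref{lem:proj}(i),
\[
A(\by)\le A(\bx)-\ip v{\log_\bx x_*}+C_1K_t\le A(\bx)+(1-\theta)B_t+De+2C_1K_t .
\]
As $\frac38\|v\|^2\le C_1K_t$, these estimates together give
\begin{multline}\label{eq:dist}
\E_tB_{t+1}\le(1-\theta)B_t+De+3C_1K_t-\tfrac12C_2s\bigl(Q(\bx)+Q(\by)\bigr)\\
-\eta F(\bx)+\Bigl(\frac D{2r}+2C_1\Bigr)\eta^2V^2 .
\end{multline}

\emph{Step 3: combination.} Add $\mu$ times \eqref{eq:dist} to \eqref{eq:energy}. The
terms in $Q(\by)$ cancel because $\mu C_2/2=2\rho$. After applying \eqref{eq:clip},
the coefficient of $K_t$ is
\[
1-\theta+2\rho+3C_1\mu=1-C_1\mu+2\rho\le1-2\rho .
\]
Finally, $\mu(D/(2r)+2C_1)\le1$ by \eqref{eq:small}.
\end{proof}

\begin{prop}\label{prop:main}
In the weighted setting, suppose that a continuous function $G$ and a number
$\chi>0$ satisfy
\begin{equation}\label{eq:chi}
0\le G(\bx)\le F(\bx)+\delta\chi\sqrt{Q(\bx)}\qquad\text{for all }\bx\in\X^n .
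\end{equation}
Let $(\eta_t)_{t\ge0}$ be nonincreasing, with $N_t^{3/2}\eta_t$ nondecreasing. Put
$\Lambda=2\delta\chi/(C_2\sqrt s)$ and
\[
U_t=R_t^2+(3N_tV^2+\Lambda^2)\eta_t^2+\eta_t\delta D\,t_0/N_t .
\]
Then, for all $T\ge0$,
\begin{equation}\label{eq:last}
\E\bigl[\eta_TG(\bx^{T+1})+\tfrac s2Q(\bx^{T+1})\bigr]\le5U_T,
\end{equation}
and, for all $T\ge t_0$,
\begin{equation}\label{eq:window}
\frac1T\sum_{t=T+1}^{2T}\E G(\bx^t)\le\frac43\,C_2\max_{T\le t\le2T}\frac{U_t}{\eta_t}.
\end{equation}
\end{prop}

\begin{proof}
For $t\ge0$, define
\[
\mathcal L_{t+1}=K_{t+1}+sQ(\bx^{t+1})+\eta_tF(\bx^{t+1})+\mu_tB_{t+1}
+\mu_t\theta_tA(\bx^t).
\]
We have $|B_k|\le D\sqrt{2K_k}$ and $4\mu_t^2D^2\le R_t^2$. Hence, for all $k\ge1$ and
$t\ge0$,
\begin{equation}\label{eq:B}
\mu_t|B_k|\le K_k+R_t^2/8 .
\end{equation}
Also,
$\eta_t\delta\chi\sqrt Q\le\frac12\Lambda\eta_t\sqrt{sQ}\le\frac12sQ+\frac18\Lambda^2\eta_t^2$.
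Together with \eqref{eq:chi}, this gives
\begin{equation}\label{eq:Llow}
\mathcal L_{t+1}\ge\eta_tG(\bx^{t+1})+\tfrac s2Q(\bx^{t+1})-U_t/8 .
\end{equation}

Now let $t\ge1$. Bernoulli's inequality gives $1-\rho_t\le(N_{t-1}/N_t)^4$. So each of
the sequences $a_t=\eta_t$, $\mu_t$, $\mu_t\theta_t$ and $\mu_t\eta_t$ satisfies
\begin{equation}\label{eq:slow}
(1-\rho_t)a_{t-1}\le a_t\le a_{t-1},\qquad\text{and therefore}\qquad
0\le a_t-(1-\rho_t)a_{t-1}\le\rho_ta_t .
\end{equation}
In particular, $\alpha_t:=(1-\rho_t)\eta_{t-1}-(1-\mu_t)\eta_t$ lies in
$[\frac34\mu_t\eta_t,\mu_t\eta_t]$. Add $\mu_t\theta_tA(\bx^t)$ to both sides of
Lemma~\ref{lem:one}, and note that
\[
\mu_t(1-\theta_t)B_t+\mu_t\theta_tA(\bx^t)=\mu_tB_t+\mu_t\theta_tA(\bx^{t-1}).
\]
Subtract $(1-\rho_t)\mathcal L_t$. By \eqref{eq:slow} and $A\le D^2/2$,
\[
\E_t\mathcal L_{t+1}-(1-\rho_t)\mathcal L_t\le
\rho_t\bigl(\mu_t|B_t|-K_t-sQ(\bx^t)+\tfrac12R_t^2\bigr)-\alpha_tF(\bx^t)+10\eta_t^2V^2 .
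\]
By \eqref{eq:chi}, with all functions evaluated at $\bx^t$,
\[
\alpha_t(G-F)\le\mu_t\eta_t\delta\chi\sqrt Q=2\rho_t\Lambda\eta_t\sqrt{sQ}
\le\rho_t(sQ+\Lambda^2\eta_t^2).
\]
Using \eqref{eq:B} and $10\le3\rho_tN_t$, we conclude that
\begin{equation}\label{eq:rec}
\E_t\mathcal L_{t+1}+\tfrac34\mu_t\eta_tG(\bx^t)\le(1-\rho_t)\mathcal L_t+\rho_tU_t .
\end{equation}

The common initialization gives $\mathcal L_1\le\eta_0\delta D+R_0^2/2\le U_0$. The
sequence $N_t^3U_t$ is nondecreasing, so $(1-\rho_t)U_{t-1}\le(1-1/N_t)U_t$. Thus
$\E\mathcal L_t\le4U_{t-1}$ and \eqref{eq:rec} imply
\[
\E\mathcal L_{t+1}\le4(1-1/N_t)U_t+4U_t/N_t=4U_t .
\]
By induction this holds for all $t\ge0$, and \eqref{eq:Llow} gives \eqref{eq:last}.

For \eqref{eq:window}, let $\omega_t=1/(\mu_t\eta_t)=C_2N_t/(16\eta_t)$. By
\eqref{eq:slow}, $0\le\omega_{t-1}-(1-\rho_t)\omega_t\le\rho_t\omega_t$. By
\eqref{eq:Llow} and $N_{t-1}\ge64$, we have $-\mathcal L_t\le U_{t-1}/8\le U_t/4$.
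Multiplying \eqref{eq:rec} by $\omega_t$ therefore gives
\[
\tfrac34\E G(\bx^t)\le\omega_{t-1}\E\mathcal L_t-\omega_t\E\mathcal L_{t+1}
+\tfrac5{16}C_2U_t/\eta_t .
\]
Sum over $T<t\le2T$. Use $\E\mathcal L_{T+1}\le4U_T$ and
$-\mathcal L_{2T+1}\le U_{2T}/8$, together with $N_T\le2T$ and $N_{2T}\le3T$. The
right-hand sides add up to at most
$(\frac12+\frac3{128}+\frac5{16})C_2T\max_{T\le t\le2T}U_t/\eta_t$, and the numerical
factor is less than $1$.
\end{proof}

For any $\chi>0$, the step sizes \eqref{eq:eta} satisfy the monotonicity conditions
of the proposition, and $(3N_tV^2+\Lambda^2)\eta_t^2\le R_t^2$. For these step sizes,
$U_t\le2R_t^2+\eta_t\delta Dt_0/N_t$, and hence
\begin{equation}\label{eq:tuned}
\frac{5U_t}{\eta_t}\le\frac{640\sqrt{C_1}}{C_2}\frac{DV}{\sqrt{N_t}}
+\Bigl(\frac{640\sqrt{C_1}\,\chi}{C_2^2\sqrt s}+5t_0\Bigr)\frac{\delta D}{N_t}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:consensus}}]
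Take $p_i=1/n$. The Lipschitz bounds and Cauchy--Schwarz give
\[
f(\bar x)-f(x_*)\le F(\bx)+\delta\sqrt{\Var(\bx)},\qquad
\frac1n\sum_if(x_i)\le f(\bar x)+\delta\sqrt{\Var(\bx)} .
\]
By Lemma~\ref{lem:var}, condition \eqref{eq:chi} holds with $G=\Gap$ and
$\chi=5/\sqrt\gamma$. Since $\eta_T\le R_T/(2\delta\sqrt{t_0})$ and $D/N_T\le R_T/32$,
\[
U_T\le\Bigl(2+\frac{\sqrt{t_0}}{64}\Bigr)R_T^2\le\frac{17}{64}\sqrt{t_0}\,R_T^2 .
\]
Lemma~\ref{lem:var} and \eqref{eq:last} give $\E\Var(\bx^{T+1})\le50U_T/(s\gamma)$, and
the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
Keep $G=\Gap$ and $\chi=5/\sqrt\gamma$. As $\gamma\le1$, inequality \eqref{eq:tuned}
gives $5U_t/\eta_t\le\varepsilon_t$. The first claim now follows from \eqref{eq:last}.
The second follows from \eqref{eq:window}, because $\varepsilon_t$ is decreasing.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pool}}]
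If $T<2\Delta$, output $x^1$, whose error is at most $\delta D$. Assume $T\ge2\Delta$.
We run \eqref{eq:alg} on a weighted tree of cluster leaders. The weights are in the
spirit of the almost-mixing chains of \cite{olesker}.

\emph{Clusters.} Choose a maximal set $S$ of agents, the leaders, whose pairwise
graph distances exceed $2\tau$. Assign every agent to a nearest leader. The cluster
$\mathcal C_k$ of leader $k$ lies within distance $2\tau$ of $k$ and contains the ball
of radius $\tau$ around $k$. In particular, $|S|\le n/b(\tau)$. Put
$q_k=|\mathcal C_k|/n$.

\emph{Tree.} Fix a root $o\in S$. Any other leader within distance $3\tau$ of $o$ has
parent $o$. From each remaining leader, move $3\tau$ steps along a shortest path to
$o$, and take the leader of the agent reached as the parent. A parent is within
$5\tau$ of its child and is closer to $o$ by at least $\tau$. This defines a tree on $S$
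of depth at most $H:=\Delta/\tau\ge1$.

\emph{Weights.} If $l$ is the parent of $k$, let $a_{kl}=a_{lk}=H^{-1}\sum_jq_j$,
where $j$ runs over the subtree rooted at $k$. Let $a_{kk}=q_k$, and let all other
entries vanish. The edge weights sum to
$H^{-1}\sum_jq_j\operatorname{depth}(j)\le1$, so $Z:=\sum_{k,l}a_{kl}\le3$. Define
\[
p_k=\frac1Z\sum_la_{kl},\qquad w_{kl}=\frac{a_{kl}}{Zp_k},\qquad
\tilde f_k=\frac1{np_k}\sum_{i\in\mathcal C_k}f_i .
\]
Then $p_kw_{kl}$ is symmetric, $q_k\le3p_k$ and $\sum_kp_k\tilde f_k=f$. Let
$\beta_k=\frac1n\sum_{i\in\mathcal C_k}\delta_i$. By Cauchy--Schwarz,
$\sum_k\beta_k^2/q_k\le\delta^2$. The function $\tilde f_k$ has a subgradient of norm at
most $\beta_k/p_k$ at each point, and $\sum_kp_k(\beta_k/p_k)^2\le3\delta^2$.

To estimate this subgradient, each agent of $\mathcal C_k$ averages $\tau$ oracle calls
at the leader's point $y_k^t$. All these vectors lie in one tangent space, and their
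errors are uncorrelated. The $p$-weighted variance is therefore at most
\[
\sum_kp_k\frac{|\mathcal C_k|\sigma^2}{\tau n^2p_k^2}\le\frac{3|S|\sigma^2}{\tau n}
\le\frac{3\sigma^2}{\tau b(\tau)} .
\]
So the leaders are in the weighted setting, with $\delta$ and $V$ replaced by
$\tilde\delta=\sqrt3\,\delta$ and
$\tilde V=\sqrt{3\delta^2+3\sigma^2/(\tau b(\tau))}$.

\emph{Condition \eqref{eq:chi}.} Let $G(\bx)=f(x_o)-f(x_*)$. Cauchy--Schwarz along
the paths to the root gives
\[
\sum_kq_kd^2(x_k,x_o)\le H^2\sum_{\text{edges }\{k,l\}}a_{kl}d^2(x_k,x_l)=2ZH^2Q(\bx).
\]
Hence $G(\bx)-F(\bx)\le\sum_k\beta_kd(x_k,x_o)\le\sqrt6\,\delta H\sqrt{Q(\bx)}$. This is
\eqref{eq:chi} with $\tilde\delta$ and $\chi=\sqrt2H$. We use the corresponding step
sizes \eqref{eq:eta}.

\emph{Rounds.} One iteration takes $5\tau$ rounds: $2\tau$ to distribute $y_k^t$ within
the cluster, $\tau$ to sample, and $2\tau$ to return the results. Meanwhile, leaders
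that are adjacent in the tree exchange their points. After
$t=\lfloor(T-\Delta)/(5\tau)\rfloor$ iterations, the root broadcasts
$\hat x=x_o^{t+1}$ in $\Delta$ rounds. We have $N_t\ge T/(10\tau)$, so \eqref{eq:last}
and \eqref{eq:tuned} give
\[
\E f(\hat x)-f(x_*)\le
\frac{640\sqrt{30\,C_1}}{C_2}\,D\sqrt{\frac{\tau\delta^2+\sigma^2/b(\tau)}T}
+\frac{10\sqrt3\,\Gamma H\tau\,\delta D}T .
\]
Since $H\tau=\Delta$, the theorem follows.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

Clipped geodesic momentum confines the effect of the network to a term of order
$1/(\sqrt\gamma\,T)$, for curvature of either sign. For a fixed geometry, the
single-machine rate is reached after $\mathcal{O}(1/\gamma)$ rounds.

The results are theoretical. We report no experiments and have not optimized the
numerical constants. The method needs a projection onto $\X$ whenever a trial point
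leaves the domain. Our optimality claim covers the dependence on $T$ and $\gamma$ in
Theorem~\ref{thm:gap}. It does not cover the curvature factors or the noise term in
Theorem~\ref{thm:pool}. Natural next steps are to remove the factor $1/C_2$ from the
last-iterate bound, to obtain Theorem~\ref{thm:pool} without relaying, and to treat
time-varying networks.

\begin{thebibliography}{99}\small

\bibitem{zhangsra} H. Zhang and S. Sra, ``First-order methods for geodesically convex
optimization,'' in \emph{COLT}, 2016.

\bibitem{chen21} S. Chen, A. Garcia, M. Hong, and S. Shahrampour, ``Decentralized
Riemannian gradient descent on the Stiefel manifold,'' in \emph{ICML}, 2021.

\bibitem{deng} K. Deng and J. Hu, ``Decentralized projected Riemannian gradient method
for smooth optimization on compact submanifolds,'' arXiv:2304.08241.

\bibitem{hybrid} ``Hybrid Riemannian gradient tracking for decentralized geodesically
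convex optimization,'' arXiv:2612.38385.

\bibitem{tron} R. Tron, B. Afsari, and R. Vidal, ``Riemannian consensus for manifolds
with bounded curvature,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~4, 2013.

\bibitem{wang} X. Wang, R. A. Borsoi, C. Richard, and A. H. Sayed, ``Riemannian
diffusion adaptation for distributed optimization on manifolds,'' in \emph{ICML}, 2025.

\bibitem{chensun} H. Chen and Q. Sun, ``Decentralized online Riemannian optimization
with dynamic environments,'' arXiv:2410.05128.

\bibitem{sahinoglu} E. Sahinoglu and S. Shahrampour, ``Decentralized online Riemannian
optimization beyond Hadamard manifolds,'' arXiv:2509.07779.

\bibitem{cai} Z. Cai, E. Sahinoglu, and S. Shahrampour, ``Decentralized online
Riemannian optimization for strongly geodesically convex functions,''
arXiv:2607.20316.

\bibitem{NU1} D. T. Nguyen and C. A. Uribe, ``Intrinsic decentralized stochastic
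Riemannian optimization on manifolds with bounded sectional curvature,''
arXiv:2603.17096.

\bibitem{NU2} D. T. Nguyen and C. A. Uribe, ``On the finite-time analysis of intrinsic
decentralized Riemannian optimization,'' arXiv:2612.47449.

\bibitem{hu} R. Hu, H. Qiu, and W. Xu, ``Nearly optimal regret for decentralized online
Riemannian optimization,'' arXiv:2612.16122.

\bibitem{wan} Y. Wan, T. Wei, M. Song, and L. Zhang, ``Nearly optimal regret for
decentralized online convex optimization,'' in \emph{COLT}, 2024.

\bibitem{lanleezhou} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms
for decentralized and stochastic optimization,'' arXiv:1701.03961.

\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e,
``Optimal algorithms for non-smooth distributed optimization in networks,'' in
\emph{NeurIPS}, 2018, arXiv:1806.00291.

\bibitem{li} H. Li, C. Fang, W. Yin, and Z. Lin, ``Decentralized accelerated gradient
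methods with increasing penalty parameters,'' arXiv:1810.01053.

\bibitem{jakovetic} D. Jakoveti\'c, J. Xavier, and J. M. F. Moura, ``Fast distributed
gradient methods,'' \emph{IEEE Trans. Automat. Control}, vol.~59, no.~5, 2014.

\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,''
\emph{Math. Program.}, vol.~133, 2012.

\bibitem{tao} W. Tao, Z. Pan, G. Wu, and Q. Tao, ``The strength of Nesterov's
extrapolation in the individual convergence of nonsmooth optimization,''
\emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~31, 2020.

\bibitem{alimisis} F. Alimisis, A. Orvieto, G. B\'ecigneul, and A. Lucchi, ``A
continuous-time perspective for modeling acceleration in Riemannian optimization,''
in \emph{AISTATS}, 2020.

\bibitem{kim} J. Kim and I. Yang, ``Accelerated gradient methods for geodesically
convex optimization: Tractable algorithms and convergence analysis,'' in
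\emph{ICML}, 2022.

\bibitem{alvarez} F. Alvarez and H. Attouch, ``An inertial proximal method for maximal
monotone operators via discretization of a nonlinear oscillator with damping,''
\emph{Set-Valued Anal.}, vol.~9, 2001.

\bibitem{martinez} D. Mart\'inez-Rubio and S. Pokutta, ``Accelerated Riemannian
optimization: Handling constraints with a prox to bound geometric penalties,''
arXiv:2211.14645.

\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``On the optimal time complexities in
decentralized stochastic asynchronous optimization,'' arXiv:2405.16218.

\bibitem{petersen} P. Petersen, \emph{Riemannian Geometry}, 3rd ed. Springer, 2016.

\bibitem{olesker} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest
mixing Markov chain,'' in \emph{ITCS}, 2022.

\end{thebibliography}
\end{document}
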